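# A Linearly Convergent Shrinking Tseng-Type Algorithm for Monotone Inclusions under Gårding's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when shrinking sets can accelerate Tseng's splitting method in a real Hilbert space. Let $A$ be monotone with a known Lipschitz constant, and let $B$ be maximal monotone. Suppose that $A+B$ has a zero and is strongly monotone up to a compact term (Gårding's inequality). We construct a deterministic algorithm whose residual decreases geometrically in the number of evaluations of $A$ and of the resolvent of $B$. Its outputs converge strongly to the solution nearest to the starting point. It is given neither the compact term nor the modulus, and it needs no strong monotonicity, error bound, differentiability or finite dimension. The hypothesis is exact among lower bounds by bounded quadratic forms: under any form that does not give Gårding's inequality, every deterministic method has worst-case residual of order at least $1/n$. Applications to minimization and fixed point problems are included. The bounds count operator evaluations only, and their constants are too large for practical use.

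## 1. Introduction

The variational inclusion problem on a real Hilbert space $H$ is to find $x$ such that

$$0\in (A+B)x, \tag{1}$$

where $A:H\to H$ is monotone and Lipschitz continuous and $B:H\to 2^H$ is maximal monotone. It covers variational inequalities, convex minimization and nonexpansive fixed point problems. We denote its solution set by $\Omega$. If $v\in(A+B)x$, then $\|v\|$ is called a residual of $x$.

Tseng [2] solved (1) by the iteration

$$y_n=(I+\ell B)^{-1}(x_n-\ell Ax_n),\qquad x_{n+1}=y_n-\ell(Ay_n-Ax_n), \tag{2}$$

which converges weakly for small $\ell>0$. Abubakar et al. [3] added inertia and relaxation.

Takahashi et al. [4] obtained strong convergence for nonexpansive mappings by keeping all half-spaces $H_n$ that are known to contain the solutions:

$$C_{n+1}=C_n\cap H_n,\qquad x_{n+1}=P_{C_{n+1}}x_0. \tag{3}$$

Hammad, ur Rehman and De la Sen [1] combined these schemes in order to accelerate (2). They gave a strong convergence theorem and observed fewer iterations in an example in $L_2$, but they proved no rate.

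Anchored methods reach residual $O(1/n)$ after $n$ evaluations [5, 6], and this order cannot be improved in general [7, 8]. A linear rate is known in two quite different situations. One is strong monotonicity, or a linear error bound, where (2) already suffices. The other is finite dimension, where cutting-plane methods apply [9, 10]. For strongly convex functions, Bubeck and Lee [11] obtain the better of these two rates up to a logarithm. Without strong monotonicity, the quasi-Newton rates of Jiang and Mokhtari [12] are sublinear.

Strong monotonicity and finite dimension are both special cases of *Gårding's inequality*: for some $\mu>0$ and some compact linear operator $K$ on $H$,

$$\langle g-g',y-y'\rangle\ \ge\ \mu\|y-y'\|^2-\|K(y-y')\|^2 \tag{4}$$

whenever $g\in(A+B)y$ and $g'\in(A+B)y'$. This is the usual coercivity of elliptic problems and of integral equations of the second kind. It permits many solutions and arbitrarily flat behavior near them.

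For linear equations, the effect of compact perturbations on Krylov methods is classical [13]. The closest nonlinear work that we know is by Gladin et al. [14]. They are given a splitting into a small block and a strongly convex or concave block, and they nest a gradient method inside a cutting-plane method. This costs a product of logarithms of the accuracy. Gladin [15] discovers the working subspace of a cutting-plane method for convex minimization while the method runs. Liu et al. [16] search for the few large eigenvalues of a Hessian. We know of no linear rate under (4) alone.

In this paper we prove such a rate. Suppose that $A$ is 1-Lipschitz, $\Omega\neq\emptyset$ and (4) holds. After $n\ge c_2N^{11}$ evaluations of $A$ and of the resolvent of $B$, our algorithm has a point with residual at most

$$5\,\operatorname{dist}(x_0,\Omega)\;2^{-n/(c_2N^{11})}. \tag{5}$$

Here $c_2$ is absolute, and $N$ depends only on $\mu$ and the singular values of $K$. The algorithm knows neither $\mu$ nor $K$. Its outputs converge strongly to $P_\Omega x_0$, and they do so linearly under any Hölder error bound (Theorem 2).

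The algorithm uses Tseng steps and shrinking sets, as in [1]. It replaces the projection in (3) by a centroid, and the inertial step by affine extrapolation from several computed points. Theorem 5 shows that a bounded quadratic form that does not give (4) cannot improve the order $1/n$ for deterministic methods.

## 2. Preparatory Lemmas and Definitions

After dividing (1) by a Lipschitz constant and translating, we may assume that $A$ is 1-Lipschitz and $x_0=0$. We may also take $\mu\le1$ in (4).

A *call* is one evaluation of $A$ or of a resolvent $(I+\ell B)^{-1}$. All other computations, including centroids in finite-dimensional spaces, are taken to be exact and are not counted. Constants in $O(\cdot)$ are absolute. We write $\|x\|_D^2=\langle Dx,x\rangle$, and $\mathbb B$ is the closed unit ball of the finite-dimensional space in use.

**Definition 1.** Assume (4). A vector $d\ne0$ is *slow* if $\|Kd\|\ge\frac12\sqrt\mu\,\|d\|$. Let $m$ be the largest size of an orthonormal set of slow vectors, and put

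$$\kappa=\frac{1+\|K\|}{\mu},\qquad N=m+\lceil\kappa\rceil. \tag{6}$$

The number $m$ is finite. Indeed, for $j$ orthonormal vectors the mean of $\|Kd_i\|^2$ is at most the mean of the $j$ largest squared singular values of $K$, and this tends to zero. If $K$ is Hilbert–Schmidt, then $m\le4\|K\|_{HS}^2/\mu$.

**Lemma 1** (see [17–19]). *The following hold in Euclidean spaces.*

*(i) Under a log-concave probability density, a half-space whose boundary contains the mean has probability between $1/e$ and $1-1/e$. Marginals are log-concave, and a log-concave density on $\mathbb R$ with variance 1 is at most 1.*

*(ii) If the uniform distribution on a convex body $C\subset\mathbb R^k$ has mean $c$ and covariance $E^2$, with $E$ positive definite, then*

$$c+E\mathbb B\subset C\subset c+(k+1)E\mathbb B. \tag{7}$$

*(iii) The standard Gaussian measure of a finite intersection of symmetric slabs is at least the product of their measures.*

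Since $1-1/e+1/10<3/4$, part (i) gives, for $\phi\ne0$,

$$\operatorname{vol}\{u\in C:\langle\phi,u-c\rangle\le\|E\phi\|/10\}\le\tfrac34\operatorname{vol}C. \tag{8}$$

This is the estimate behind the center of gravity method [20].

In the rest of this section, $\mathcal M=A_0+B$. Here $A_0$ is monotone and 3-Lipschitz, and it differs from $A$ by an explicitly known mapping. Thus $\mathcal M$ is maximal monotone. We put $J=(I+\mathcal M)^{-1}$; both $J$ and $I-J$ are nonexpansive [21]. A *graph point* is a pair $(y,g)$ with $g\in\mathcal My$.

**Definition 2.** Let $D$ be self-adjoint with $\eta I\preceq D\preceq I$, where $\eta>0$. A *$D$-step at $w$* is a graph point $(y,g)$ such that

$$\langle g,w-y\rangle\ge\tfrac13\big(\|g\|_{D^{-1}}^2+\|w-y\|_D^2\big). \tag{9}$$

This is a form of the relative error criterion of Solodov and Svaiter [22].

**Lemma 2.** *Iteration (2) produces a $D$-step at any $w$ with $O(\eta^{-1}\log(2/\eta))$ calls.*

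*Proof.* The mapping $A_1=A_0+D(\cdot-w)$ is 4-Lipschitz and $\eta$-strongly monotone. Let $p$ be the zero of $A_1+B$. Run (2) for $(A_1,B)$ from $w$ with $\ell=1/8$. Then

$$h_n=8(x_n-x_{n+1})\in(A_1+B)y_n,\qquad \|x_{n+1}-y_n\|\le\tfrac12\|x_n-y_n\|.$$

Therefore

$$\begin{aligned}\|x_{n+1}-p\|^2&=\|x_n-p\|^2-\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2-\tfrac14\langle h_n,y_n-p\rangle\\&\le\|x_n-p\|^2-\tfrac34\|x_n-y_n\|^2-\tfrac\eta4\|y_n-p\|^2\\&\le(1-\eta/8)\|x_n-p\|^2.\end{aligned}$$

In particular, $\|x_n-y_n\|\le2\|x_n-p\|$. Hence $\|h_n\|\le24\|x_n-p\|$ and $\|y_n-p\|\le3\|x_n-p\|$.

Stop when $\|h_n\|\le\frac\eta2\|w-y_n\|$. This holds as soon as $\|x_n-p\|\le\frac{\eta}{60}\|w-p\|$. Then $g=h_n+D(w-y_n)$ belongs to $\mathcal My_n$, and

$$\|g-D(w-y_n)\|_{D^{-1}}\le\tfrac12\|w-y_n\|_D.$$

Squaring gives (9). □

**Lemma 3.** *Let $\mathcal M$ satisfy (4), and let $d=x-x'\ne0$. If $\|x-Jx\|$ and $\|x'-Jx'\|$ are at most $\|d\|/(16\kappa)$, then $d$ is slow.*

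*Proof.* Put $a=(x-Jx)-(x'-Jx')$. Then $\|a\|\le\|d\|/(8\kappa)$. The vector $d-a=Jx-Jx'$ has norm between $\frac78\|d\|$ and $\|d\|$. By (4),

$$\|K(d-a)\|^2\ge\mu\|d-a\|^2-\langle a,d-a\rangle\ge\tfrac{41}{64}\mu\|d\|^2.$$

Also $\|Ka\|\le\frac18\sqrt\mu\,\|d\|$. The triangle inequality finishes the proof. □

**Definition 3.** Let $(y_i,g_i)$ be finitely many graph points, and let $\theta_i$ be convex weights. Their *average* is the pair $(\bar z,\Gamma)$, where

$$\bar z=\sum_i\theta_iy_i,\qquad\Gamma(z)=\sum_i\theta_i\langle g_i,y_i-z\rangle.$$

Averages are the accuracy certificates of [9]. A convex combination of averages is an average. By monotonicity,

$$\langle g,\bar z-y\rangle\le\Gamma(y)\quad\text{for every graph point }(y,g). \tag{10}$$

The next lemma makes a proximal step in a badly conditioned metric. Its cost grows only with the logarithm of the determinant.

**Lemma 4.** *Let $0\in\mathcal Mz^*$, $x\in H$, $\lambda\ge1$ and $s_0>0$. Let $\Sigma-I$ be self-adjoint, positive semidefinite and of finite rank. One can compute an average with*

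$$\Gamma(z)\le\lambda^{-1}\big(s_0^2+\|z-x\|^2_{\Sigma^{-1}}\big)\quad\text{for all }z\in H, \tag{11}$$

*using $O\big(\lambda+\log\det\Sigma+\log(1+\|x-z^*\|/s_0)\big)$ calls.*

*Proof.* We construct points $w_n$ and $I$-steps $(y_n,g_n)$ at $w_n$. Each step costs $O(1)$ calls. If some $g_n=0$, that graph point alone satisfies (11), so assume that this does not happen.

Let $X$ be a finite-dimensional subspace containing the range of $\Sigma-I$ and $g_0,\dots,g_{n-1}$. Let $\xi$ be standard Gaussian in $X$, and let $t$ be independent and uniform on $(0,1)$. Put $a=s_0/(4\sqrt\lambda)$ and $\zeta=x+a\Sigma^{1/2}\xi/t$. Define

$$\mathcal E_n=\{\langle g_i,\zeta-w_i\rangle\le0\text{ for all }i<n\},\qquad w_n=x+a\Sigma^{1/2}\,\frac{\mathbb E[\xi\mid\mathcal E_n]}{\mathbb E[t\mid\mathcal E_n]}.$$

Enlarging $X$ changes neither $\Pr(\mathcal E_n)$ nor $w_n$, and $w_0=x$.

After multiplication by $t$, each constraint is linear in $(\xi,t)$. Hence the law of $(\xi,t)$ given $\mathcal E_n$ is log-concave, and the next constraint passes through its mean. Lemma 1(i) gives

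$$0<\Pr(\mathcal E_n)\le(1-1/e)^n.$$

Let $n\ge1$. Suppose that some $z$ satisfies

$$\langle g_i,y_i-z\rangle>s^2/\lambda\quad(i<n),\qquad\text{where } s^2=s_0^2+\|z-x\|_{\Sigma^{-1}}^2. \tag{12}$$

By (9),

$$\langle g_i,w_i-z\rangle\ge\tfrac13\|g_i\|^2+s^2/\lambda\ge s\|g_i\|/\sqrt\lambda.$$

Enlarge $X$ to contain $z-x$. Then $\mathcal E_n$ occurs whenever $\zeta-z$ lies in the symmetric set

$$Z=\{v\in X:|\langle g_i,v\rangle|\le s\|g_i\|/\sqrt\lambda\text{ for all }i<n\}.$$

Fix $t\in[s_0/(2s),s_0/s]$, and put $b=a/t$. Then $s/(4\sqrt\lambda)\le b\le s/(2\sqrt\lambda)$, and

$$\begin{aligned}\Pr(b\Sigma^{1/2}\xi\in z-x+Z)&\ge e^{-8\lambda}\Pr(b\Sigma^{1/2}\xi\in Z)\\&\ge e^{-8\lambda}(\det\Sigma)^{-1/2}\Pr(b\xi\in Z)\\&\ge e^{-8\lambda}(\det\Sigma)^{-1/2}(0.95)^n.\end{aligned}$$

For the first line, translating a symmetric set by $h$ multiplies its standard Gaussian measure by at least $e^{-\|h\|^2/2}$, because $\cosh\ge1$. The second line compares the two densities, using $\Sigma\succeq I$. The third follows from Lemma 1(iii), since each slab extends at least two standard deviations on either side.

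Integration over $t$ yields

$$n\le24\lambda+\tfrac32\log\det\Sigma+3\log(2s/s_0).$$

It remains to bound $s$. From (9) and (12) with $i=0$,

$$s^2/\lambda\le\langle g_0,x-z\rangle\le(\det\Sigma)^{1/2}\|g_0\|\,s.$$

Moreover, $\frac13\|g_0\|^2\le\langle g_0,x-y_0\rangle\le\langle g_0,x-z^*\rangle$, so $\|g_0\|\le3\|x-z^*\|$. Thus $n$ is bounded as in the statement.

Stop at the first $n$ for which (12) has no solution. The minimax theorem, applied on the simplex of weights, then gives an average satisfying (11). □

## 3. Shrinking Tseng-Type Algorithm with Extrapolation

The method keeps a finite-dimensional subspace $U$, a convex body $C\subset U$ and an affine mapping $F:U\to H$ with $P_UF(u)=u$. It acts as if a solution lay within a distance $\rho$ of $F(C)$. Each round either shrinks $C$, or refits $F$ and halves $\rho$. If this process breaks down, $U$ gains one dimension. We write $F'$ for the linear part of $F$.

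---

**Algorithm 1.**

**Initialization:** Select $R>0$, an integer $\nu\ge1$ and a one-dimensional subspace $U$. Put

$$\pi(y)=y-P_{\{\|\cdot\|\le2R\}}y,\qquad \mathcal M=A+\pi+B.$$

**St. (i).** Start a *run*. Put $k=\dim U$, $P=P_U$ and

$$M=2400k^2,\quad\eta=(100kM)^{-2},\quad D=P+\eta(I-P),\quad\rho_r=2^{2-r}R,\quad\delta_r=\eta\rho_r^2.$$

Fix an orthonormal basis $b_1,\dots,b_k$ of $U$. Set the *stage* $r=0$, $F_0(u)=u$ and $C=C_0=4R\,\mathbb B\subset U$.

**St. (ii).** Let $c,E$ belong to $C$ as in (7). Put $u_0=c$ and $u_j=c+Eb_j/20$ for $j\ge1$. For $j=0,\dots,k$, compute a $D$-step $(y_j,g_j)$ at $w_j=F_r(u_j)$, and put

$$\phi_j=(F_r')^*g_j,\qquad q_j=\|g_j\|_{D^{-1}}^2+\|w_j-y_j\|_D^2.$$

**St. (iii).** If $\|E\phi_j\|\le60\delta_r$ for all $j$, go to St. (iv). Otherwise take a violating $j$ and make the *cut*

$$C\leftarrow\{u\in C:\langle\phi_j,u-u_j\rangle\le3\delta_r\}.$$

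If the run has now made at least $4k\nu\log(1/\eta)$ cuts, go to St. (v). Otherwise return to St. (ii).

**St. (iv).** If some $q_j>800k\delta_r$, go to St. (v). Otherwise, if $r=\nu-1$, stop and output $y=y_0$ and $v=g_0-\pi(y_0)$. In the remaining case, define the affine mapping $F_{r+1}$ by

$$F_{r+1}(u_j)=u_j+(I-P)y_j\qquad(0\le j\le k).$$

Put $C_{r+1}=C$, increase $r$ by one, and return to St. (ii).

**St. (v).** The run has *failed*, say in stage $l$. For $r\le l$, let $c_r,E_r$ belong to $C_r$, and put $W_r=F_r'E_r/\rho_r$. Compute the average $(\bar z,\Gamma)$ of Lemma 4 for

$$x=F_l(c_l),\qquad\Sigma=I+\sum_{r=0}^lW_rW_r^*,\qquad\lambda=19M^2/\eta,\qquad s_0=\rho_l.$$

Take the first $r\le l$ for which $d=\bar z-F_r(P\bar z)$ satisfies $\|d\|>\rho_r$. Replace $U$ by $U+\mathbb Rd$, and return to St. (i).

---

Note that:

(i) A cut keeps a neighborhood of the interior point $u_j$, so $C$ remains a convex body. The points that it keeps satisfy $\langle\phi_j,u-c\rangle\le\|E\phi_j\|/10$. By (8), each cut multiplies the volume by at most $3/4$.

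(ii) The cost of a round does not depend on the accuracy already reached, because $F_r$ supplies the starting points. This is what avoids a product of logarithms.

(iii) Learning from a failed run is in the spirit of Carmon et al. [23]. The difficulty here is that the missing direction is determined by an unknown solution. We show that $\bar z$ can stand in for that solution in all stages at once.

The following theorem allows the Lipschitz constant 2, which is needed for Theorem 2.

**Theorem 1.** *Let $A$ be monotone and 2-Lipschitz, let $B$ be maximal monotone, and assume (4). Suppose that $\Omega$ contains a point $z^*$ with $\|z^*\|\le R$. Then Algorithm 1 is well defined. After at most $c_1N^{11}\nu$ calls, where $c_1$ is absolute, it outputs $y$ and $v\in(A+B)y$ with $\|v\|\le2^{-\nu}R$.*

*Proof.* The mapping $\pi$ is monotone and 1-Lipschitz. Hence $\mathcal M$ satisfies (4) and the assumptions of Section 2, and $0\in\mathcal Mz^*$. We divide the proof into six parts.

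*Part 1. The output is accurate.* Every graph point of $\mathcal M$ satisfies

$$\langle g,y-z^*\rangle\ge\langle\pi(y),y-z^*\rangle\ge\|\pi(y)\|(\|y\|-R)\ge(\|y\|-2R)_+^2. \tag{13}$$

If $\pi(y)\ne0$, then $\|y\|-R\ge\frac13\|y-z^*\|$. Thus $\|\pi(y)\|\le3\|g\|$. At termination,

$$\|v\|\le4\|g_0\|\le4\sqrt{800k\eta}\,\rho_{\nu-1}\le2^{-\nu}R.$$

*Part 2. Consecutive affine mappings are close.* Consider the round that defines $F_{r+1}$. By (7), every $u\in C_{r+1}$ can be written as

$$u=\sum_{j=0}^k\alpha_ju_j,\qquad\sum_j\alpha_j=1,\qquad\sum_j|\alpha_j|\le1+40\sqrt k\,(k+1)\le81k^{3/2}. \tag{14}$$

The test in St. (iv) gives $\|(I-P)(y_j-w_j)\|\le\sqrt{800k}\,\rho_r$. Since $81\sqrt{800}<2400$,

$$\|F_{r+1}(u)-F_r(u)\|\le M\rho_r\quad(u\in C_{r+1}),\qquad\|(F_{r+1}'-F_r')E_{r+1}\|\le M\rho_r. \tag{15}$$

The second bound follows from the first at the points $c_{r+1}\pm E_{r+1}\xi$ with $\|\xi\|\le1$.

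*Part 3. The average is cheap and is accurate in every stage.* Suppose that a run fails in stage $l$. Put $\Sigma_r=I+\sum_{i\le r}W_iW_i^*$, so that $\|\Sigma_r^{-1/2}W_r\|\le1$. The inclusion $C_{r+1}\subset C_r$ and (7) give $\|E_r^{-1}E_{r+1}\|\le k+1$. We have

$$W_{r+1}=2W_rE_r^{-1}E_{r+1}+2(F_{r+1}'-F_r')E_{r+1}/\rho_r.$$

Hence $\|\Sigma_r^{-1/2}W_{r+1}\|\le2(k+1)+2M\le3M$. Each $W_r$ has rank at most $k$, and $\|W_0\|\le1$. It follows that

$$\log\det\Sigma\le\nu k\log(10M^2).$$

By (15), $\|x\|\le(1+2M)\rho_0$. Also $\lambda=O(k^{10})$. By Lemma 4, St. (v) therefore uses $O(k^{10}\nu)$ calls.

Now let $r\le l$ and $u\in C_r$. The point $c_l$ lies in all the bodies $C_0,\dots,C_l$. By (7) and (15),

$$\begin{aligned}\|F_r(u)-x\|_{\Sigma^{-1}}&\le\|F_r'(u-c_l)\|_{\Sigma^{-1}}+\|F_r(c_l)-F_l(c_l)\|\\&\le2(k+1)\rho_r+2M\rho_r\le3M\rho_r.\end{aligned}$$

Inserting this in (11), we obtain

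$$\Gamma(z)\le\delta_r+\tfrac16\|z-F_r(u)\|_D^2\qquad(r\le l,\ u\in C_r,\ z\in H). \tag{16}$$

Take $r=0$, $z=z^*$ and $u=Pz^*$. By (13) and convexity,

$$(\|\bar z\|-2R)_+^2\le\Gamma(z^*)\le17\eta R^2\le R^2.$$

Thus $\|\bar z\|\le3R$.

*Part 4. The vector $d$ exists.* Put $\bar u=P\bar z$ and $d_r=\bar z-F_r(\bar u)$. Then $d_r\perp U$. Let $r_*$ be the first index with $\|d_{r_*}\|>\rho_{r_*}$, and put $r_*=l+1$ if there is none. Part 3 shows that $r_*\ge1$.

Consider any round of a stage $r<r_*$. Here $\|d_r\|_D^2\le\delta_r$. By (9), (10) and (16),

$$\begin{aligned}\langle\phi_j,u_j-\bar u\rangle&=\langle g_j,w_j-y_j\rangle+\langle g_j,y_j-\bar z\rangle+\langle g_j,d_r\rangle\\&\ge\tfrac13q_j-\big(\delta_r+\tfrac16\|w_j-y_j\|_D^2\big)-\big(\tfrac16\|g_j\|_{D^{-1}}^2+\tfrac32\delta_r\big)\\&=\tfrac16q_j-\tfrac52\delta_r.\end{aligned} \tag{17}$$

Put $\sigma_r=\eta^{r+1}\rho_0$. We claim that, throughout each stage $r<r_*$,

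$$\bar u+\sigma_r\mathbb B\subset C,\qquad\sigma_r\|F_r'\|\le\tfrac12\sqrt{\delta_r}. \tag{18}$$

Both statements hold at the start of the run. Suppose that they hold before a cut. For $u\in\bar u+\sigma_r\mathbb B$, inequality (17) and $\|g_j\|^2\le q_j$ give

$$\langle\phi_j,u-u_j\rangle\le\tfrac52\delta_r-\tfrac16q_j+\tfrac12\sqrt{\delta_rq_j}\le3\delta_r.$$

So the cut preserves (18).

On passing to stage $r+1$, inclusions (7) and (18) give $\|E_{r+1}^{-1}\|\le(k+1)/\sigma_r$. By (15),

$$\sigma_{r+1}\|F_{r+1}'\|\le\eta\big(\tfrac12\sqrt{\delta_r}+(k+1)M\rho_r\big)\le3kM\eta\rho_r\le\tfrac12\sqrt{\delta_{r+1}}.$$

This proves the claim.

We now show that the run cannot fail in a stage $r<r_*$. If it has made $n$ cuts, then (18) and Note (i) give $(3/4)^n\ge\eta^{k\nu}$. Hence $n<4k\nu\log(1/\eta)$, and it does not fail in St. (iii).

If it enters St. (iv), then (7) gives

$$\langle\phi_j,u_j-u\rangle\le60\big(k+1+\tfrac1{20}\big)\delta_r\le123k\delta_r\qquad(u\in C). \tag{19}$$

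Taking $u=\bar u$ and using (17), we get $q_j\le753k\delta_r$. So it does not fail there either.

Consequently $r_*\le l$. Thus St. (v) is well defined, and it adds to $U$ the nonzero vector $d=d_{r_*}\perp U$.

*Part 5. If $k\ge\kappa$, then $d$ is slow.* Put $r=r_*-1$ and $q=800k\delta_r$, and consider the round that defines $F_{r+1}$. The convex set

$$Y=\{F_r(u)+p:u\in C_{r+1},\ \|p\|_D^2\le q\}$$

contains $\bar z$ and all the $y_j$.

Let $z=F_r(u)+p\in Y$ and $h\in H$. By (16),

$$\Gamma(z-h)\le\delta_r+\tfrac13q+\tfrac13\|h\|^2\le2q+\tfrac12\|h\|^2.$$

By (9), (19) and $q_j\le q$,

$$\langle g_j,y_j-(z-h)\rangle\le\langle\phi_j,u_j-u\rangle-\langle g_j,p\rangle+\langle g_j,h\rangle\le2q+\tfrac12\|h\|^2.$$

Now let $z$ be any convex combination of $\bar z,y_0,\dots,y_k$, and put $h=z-Jz$. Apply (10) to the corresponding average and to the graph point $(z-h,h)$. The last two estimates give $\|h\|^2\le2q+\frac12\|h\|^2$. Hence $\|z-Jz\|\le2\sqrt q$.

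The points $\hat y_j=F_{r+1}(u_j)$ satisfy $\|\hat y_j-y_j\|=\|P(w_j-y_j)\|\le\sqrt q$. Since $I-J$ is nonexpansive,

$$\|z-Jz\|\le3\sqrt q\qquad\text{for all }z\in\operatorname{conv}\{\bar z,\hat y_0,\dots,\hat y_k\}. \tag{20}$$

Expand $\bar u$ as in (14), and put $a=\sum_j\alpha_j^+=1+\sum_j\alpha_j^-$. The points

$$z'=\frac1a\Big(\bar z+\sum_j\alpha_j^-\hat y_j\Big),\qquad z''=\frac1a\sum_j\alpha_j^+\hat y_j$$

satisfy (20), and $z'-z''=d/a$. Moreover, $a\sqrt q\le M\sqrt\eta\,\rho_r=\rho_r/(100k)$. If $k\ge\kappa$, then

$$16\kappa\cdot3\sqrt q\le\frac{0.48\,\rho_r}{a}<\frac{\|d\|}{a}=\|z'-z''\|.$$

By Lemma 3, $d$ is slow.

*Part 6. The number of calls.* The vectors added while $k\ge\kappa$ are slow and mutually orthogonal. There are at most $m$ of them, so $k\le N$ in every run. Each run is finite, and hence the algorithm stops.

A run has $O(k\nu\log(2k))$ rounds. By Lemma 2 and $\eta^{-1}=O(k^6)$, a round uses $O(k^7\log(2k))$ calls. Together with Part 3, a run costs $O(k^{10}\nu)$ calls. Summing over $k\le N$ completes the proof. □

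We next remove the need for $R$ and select the nearest solution.

---

**Algorithm 2.**

**Initialization:** Compute an $I$-step $(y,g)$ at $0$ for $A+B$, and put $R_0=2\|y\|+\|g\|$. If $R_0=0$, stop, since $0\in\Omega$. Otherwise set $i=1$.

**St. (i).** Put $\alpha_i=2^{-2^i}$. Apply Algorithm 1 to $(A+\alpha_iI,B)$ with $R=R_0/\alpha_i$ and $\nu=3\cdot2^i$. Call the result $(x_i,h_i)$.

**St. (ii).** Output $x_i$ and $v_i=h_i-\alpha_ix_i\in(A+B)x_i$. Increase $i$ by one and return to St. (i).

---

**Theorem 2.** *Let $A$ be monotone and 1-Lipschitz, let $B$ be maximal monotone, and assume (4) and $\Omega\ne\emptyset$. Put $x^\dagger=P_\Omega0$ and $\omega=2^{-1/(c_2N^{11})}$, where $c_2$ is a suitable absolute constant. Unless Algorithm 2 stops at the solution $0$, the following hold.*

*(i) The sequence $\{x_i\}$ converges strongly to $x^\dagger$.*

*(ii) After any number $n\ge c_2N^{11}$ of calls, the latest output satisfies $\|v_i\|\le5\|x^\dagger\|\,\omega^n$.*

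*(iii) Suppose also that there are $\beta,\gamma>0$ with $\operatorname{dist}(x,\Omega)\le\beta\|v\|^\gamma$ whenever $v\in(A+B)x$ and $\|x\|\le\|x^\dagger\|$. Then that output satisfies*

$$\|x_i-x^\dagger\|\le7\|x^\dagger\|\,\omega^n+\big(2\beta\|x^\dagger\|^{1+\gamma}\big)^{1/2}\omega^{\gamma n/2}.$$

*Proof.* Let $p_i$ be the zero of $A+B+\alpha_iI$. Monotonicity gives

$$\|p_i\|^2+\|p_i-x^\dagger\|^2\le\|x^\dagger\|^2. \tag{21}$$

By the convergence theorem for Tikhonov regularization [21, Theorem 23.44], $p_i\to x^\dagger$ strongly.

Strong monotonicity gives $\|p_i-y\|\le\|g+\alpha_iy\|/\alpha_i$. Hence $\|p_i\|\le R_0/\alpha_i$, and Theorem 1 applies with the same $\mu$ and $K$. By (9),

$$\tfrac13(\|g\|^2+\|y\|^2)\le-\langle g,y\rangle\le\|g\|\,\|x^\dagger\|,$$

so $R_0\le7\|x^\dagger\|$. Theorem 1 yields $\|h_i\|\le\alpha_i^2R_0$. Since $\alpha_i\le1/4$,

$$\|x_i-p_i\|\le7\alpha_i\|x^\dagger\|,\qquad\|v_i\|\le5\alpha_i\|x^\dagger\|. \tag{22}$$

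This proves (i).

For a suitable $c_2$, the first $i$ outputs cost at most $c_2N^{11}2^{i-1}$ calls. If $x_i$ is the latest output after $n$ calls, then $n\le c_2N^{11}2^i$. Thus $\alpha_i\le\omega^n$, and (ii) follows.

Finally, $\|p_i\|\le\|x^\dagger\|$ and $\langle x^\dagger,P_\Omega p_i-x^\dagger\rangle\ge0$. Under the error bound,

$$\|p_i-x^\dagger\|^2\le2\langle x^\dagger,x^\dagger-p_i\rangle\le2\|x^\dagger\|\operatorname{dist}(p_i,\Omega)\le2\beta\|x^\dagger\|^{1+\gamma}\alpha_i^\gamma.$$

Together with (22), this proves (iii). □

## 4. Solve a Minimization Problem

Consider the problem of minimizing $\Phi=f+h$ on $H$. Here $f$ is convex with a 1-Lipschitz gradient, and $h$ is proper, convex and lower semicontinuous. This is (1) with $A=\nabla f$ and $B=\partial h$.

**Theorem 3.** *Suppose that $\Phi$ has a minimizer and that $\Phi+\frac12\|K\cdot\|^2$ is $\mu$-strongly convex for some compact linear $K$. Then the outputs of Algorithm 2 converge strongly to the minimizer $x^\dagger$ of least norm. After $n\ge c_2N^{11}$ gradient and proximal evaluations, the latest output satisfies*

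$$\Phi(x_i)-\min\Phi\le14\|x^\dagger\|^2\omega^n.$$

*Proof.* The operator $\partial\Phi+K^*K$ is $\mu$-strongly monotone, which is (4). Apply Theorem 2, and estimate $\Phi(x_i)-\min\Phi\le\langle v_i,x_i-x^\dagger\rangle$ by (21) and (22). □

**Example 1.** Let $H=H_0^1(0,\pi)$ with norm $\|u'\|_{L_2}$. Let $j$ be convex with a 1-Lipschitz derivative, and put

$$f(u)=\frac14\int_0^\pi(u'^2-u^2)\,dt+\frac12\int_0^\pi j(u)\,dt.$$

This is a semilinear problem at resonance, and $h$ may describe an obstacle. By Wirtinger's inequality, $f$ is convex and $\nabla f$ is 1-Lipschitz. Since $H$ embeds compactly in $L_2$, Theorem 3 applies with $\mu=1/2$ and $\|Ku\|^2=\frac12\|u\|_{L_2}^2$ whenever a minimizer exists. The first integral vanishes on the multiples of $\sin t$, so $f$ can be flat to infinite order along that line.

## 5. Solve a Fixed Point Problem

Let $T:H\to H$ be nonexpansive. Its fixed points are the solutions of (1) with $A=(I-T)/2$ and $B=0$.

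**Theorem 4.** *Let $T$ be nonexpansive with $\operatorname{Fix}T\ne\emptyset$. Suppose that, for some $\theta\in[0,1)$ and some compact linear $K_0$, one of the following holds:*

*(a) $\|Tx-Ty\|\le\theta\|x-y\|+\|K_0(x-y)\|$ for all $x,y$;*

*(b) $T=T_1+K_0T_2$, where $T_1$ is $\theta$-Lipschitz and $T_2$ is 1-Lipschitz.*

*Then the outputs of Algorithm 2 converge strongly to $x^\dagger=P_{\operatorname{Fix}T}0$. After $n\ge c_2N^{11}$ calls, the latest output satisfies $\|x_i-Tx_i\|\le10\|x^\dagger\|\omega^n$. Here $N$ and $\omega$ depend only on $\theta$ and the singular values of $K_0$.*

*Proof.* Put $d=x-y$. Let $K_1=K_0$ in case (a) and $K_1=K_0^*$ in case (b). In both cases,

$$\langle Tx-Ty,d\rangle\le\theta\|d\|^2+\|d\|\,\|K_1d\|.$$

Young's inequality gives (4) with $\mu=(1-\theta)/4$ and $K=K_1/(2\sqrt{1-\theta})$. Apply Theorem 2. □

Case (b) includes nonexpansive Hammerstein mappings with a compact integral operator and a Lipschitz nonlinearity.

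## 6. Sharpness Discussion

In this section $H$ is infinite-dimensional. For a bounded self-adjoint operator $S$, let $\mathcal P(S)$ be the class of problems (1) such that $A$ is monotone and 1-Lipschitz, $\operatorname{dist}(0,\Omega)\le1$, and

$$\langle g-g',y-y'\rangle\ge\langle S(y-y'),y-y'\rangle$$

on the graph of $A+B$. The following lemma is Nemirovsky's resisting oracle argument [7].

**Lemma 5.** *Let $X\subset H$ be an infinite-dimensional closed subspace, and let $B=\beta(I-P_X)$ with $\beta\ge0$. Let $G$ be a monotone matrix on $\mathbb R^p$ with $\|G\|\le1$, and let $b,Gb,\dots,G^nb$ be linearly independent. For every deterministic method making $n$ evaluations of $A$, there is a linear isometry $W:\mathbb R^p\to X$ such that, for*

$$Ax=WGW^*x+(I-WW^*)x-Wb,$$

*the output has residual at least $\min\{\|Q(G)b\|:\deg Q\le n,\ Q(0)=1\}$.*

*Proof.* Orthonormalize $b,\dots,G^nb$ to $f_0,\dots,f_n$, and complete these vectors to an orthonormal basis. Denote the queries by $w_0,\dots,w_{n-1}$ and the output by $w_n$. The resolvents of $B$ do not depend on $W$.

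On receiving $w_i$, choose a unit vector $Wf_i\in X$ orthogonal to $w_0,\dots,w_i$ and to the earlier images. At the end, choose the remaining images orthonormal and orthogonal to all these vectors. Then $W^*w_i\in\operatorname{span}\{f_0,\dots,f_{i-1}\}$, so $Aw_i$ is determined by the images already chosen. Finally,

$$W^*(A+B)w_n=GW^*w_n-b=-Q(G)b$$

for an admissible polynomial $Q$. □

**Theorem 5.**

*(i) If the essential spectrum of $S$ lies in $(0,\infty)$, then Algorithm 1 reaches residual $\varepsilon\le1/2$ on $\mathcal P(S)$ within $c(S)\log(1/\varepsilon)$ calls.*

*(ii) Otherwise, every deterministic method with $n$ evaluations of $A$ has residual at least $1/(4n+4)$ on some problem in $\mathcal P(S)$, even if it knows $S$.*

*(iii) Fix $0<\mu\le1/4$ and an integer $k\ge1$. Suppose that a deterministic method reaches residual $\varepsilon$ within $n(\varepsilon)$ evaluations of $A$ on $\mathcal P(\mu(I-P_V))$ for every $k$-dimensional subspace $V$, without being told $V$. Then*

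$$\liminf_{\varepsilon\to0}\frac{n(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{k+1}{4\mu}.$$

*Proof.* (i) Choose $\mu\in(0,1]$ strictly below the essential spectrum. Then $K=(\mu I-S)_+^{1/2}$ has finite rank, and (4) holds. Apply Theorem 1.

For the other two parts, let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$. Let $Ze_i=e_{i+1}$ for $i<n$ and $Ze_n=0$. Put $\theta=1-2\mu$ and $G_0=(I-\theta Z)/2$. This matrix is $\mu$-strongly monotone and has norm at most 1. If $Q(t)=\sum_{i=0}^na_i(1-2t)^i$, then

$$Q(0)=\sum_ia_i,\qquad\|Q(G_0)e_0\|^2=\sum_ia_i^2\theta^{2i}. \tag{23}$$

(ii) Take $\mu=1/(4n+4)$. The spectral subspace $X$ of $S$ for $(-\infty,\mu]$ is infinite-dimensional. Apply Lemma 5 with $\beta=\|S\|$, $G=G_0$ and $b=e_0/(2\sqrt{n+1})$.

The quadratic form of the linear part of $A+B$ is at least

$$\mu\|d\|^2+\|S\|\,\|(I-P_X)d\|^2\ge\langle Sd,d\rangle.$$

Also $G_0^{-1}e_0=2\sum_i\theta^ie_i$, so the solution has norm at most 1. By (23), the residual is at least $\theta^n/(2n+2)\ge1/(4n+4)$.

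(iii) Put $n=n(\varepsilon)$ and $\tau=2^{k+2}\varepsilon$, with $\varepsilon$ so small that $k\tau\le1$. Apply Lemma 5 with $X=H$ and

$$G=G_0\oplus\operatorname{diag}(\tau,2\tau,\dots,k\tau),\qquad b=\big(\tfrac\mu2e_0,\tfrac\tau2,\dots,\tfrac\tau2\big).$$

Then $\|G^{-1}b\|^2\le\frac14+\frac14\sum_jj^{-2}<1$. The problem belongs to the stated class, with $V$ the image of the second block.

Hence some admissible $Q$ has $\|Q(G)b\|\le\varepsilon$. This implies

$$|a_i|\le2\varepsilon\theta^{-n}/\mu,\qquad|Q(j\tau)|\le2^{-k-1}\quad(1\le j\le k).$$

Taking the $k$th finite difference at 0, we get

$$\frac12\le\Big|\sum_{j=0}^k(-1)^j\binom kjQ(j\tau)\Big|\le\tau^k\max_{[0,1]}|Q^{(k)}|\le\tau^k(n+1)(2n)^k\,\frac{2\varepsilon\theta^{-n}}{\mu}.$$

Thus $\theta^{-n}(n+1)^{k+1}\ge c(k,\mu)\,\varepsilon^{-k-1}$ with $c(k,\mu)>0$. Since $\log(1/\theta)\le4\mu$, the result follows. □

**Remark 1.** Parts (i) and (ii) leave no intermediate case: the deterministic complexity of $\mathcal P(S)$ is either $O(\log(1/\varepsilon))$, with a constant depending on $S$, or of order at least $1/\varepsilon$.

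The problems in (iii) have $m\le4k$ and $\kappa\le2/\mu$. So the logarithmic dependence on the accuracy in Theorem 1 is optimal, and the factor $N^{11}$ cannot be replaced by one of smaller order than $m\kappa$. The best polynomial factor remains open. We report no numerical experiments, and it also remains open whether the same theorem holds for a method with moderate constants and no centroids.

## References

[1] H. A. Hammad, H. ur Rehman, and M. De la Sen, "Shrinking projection methods for accelerating relaxed inertial Tseng-type algorithm with applications," *Mathematical Problems in Engineering*, Article ID 7487383, 2020.

[2] P. Tseng, "A modified forward-backward splitting method for maximal monotone mappings," *SIAM Journal on Control and Optimization*, vol. 38, pp. 431–446, 2000.

[3] J. Abubakar, P. Kumam, A. Hassan Ibrahim, and A. Padcharoen, "Relaxed inertial Tseng's type method for solving the inclusion problem with application to image restoration," *Mathematics*, vol. 8, p. 818, 2020.

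[4] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[5] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *Proceedings of ICML*, 2021.

[6] Y. Cai, A. Oikonomou, and W. Zheng, "Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion," in *Proceedings of ICML*, 2024.

[7] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[8] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of ICML*, 2022.

[9] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, pp. 52–78, 2010.

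[10] A. Soleymani, G. Farina, and P. Jaillet, "Resolvent ellipsoid for Minty set inclusions," arXiv:2611.11691, 2026.

[11] S. Bubeck and Y. T. Lee, "Black-box optimization with a politician," arXiv:1602.04847, 2016.

[12] R. Jiang and A. Mokhtari, "Online learning guided quasi-Newton methods with global non-asymptotic convergence," arXiv:2410.02626, 2024.

[13] O. Nevanlinna, *Convergence of Iterations for Linear Equations*, Birkhäuser, Basel, 1993.

[14] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa, "Solving smooth min-min and min-max problems by mixed oracle algorithms," in *Mathematical Optimization Theory and Operations Research: Recent Trends*, Springer, 2021.

[15] E. Gladin, "Dimension-adaptive accuracy certificates for convex optimization," arXiv:2610.11448, 2026.

[16] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, "Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization," arXiv:2312.03218, 2023.

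[17] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, pp. 307–358, 2007.

[18] R. Kannan, L. Lovász, and M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete & Computational Geometry*, vol. 13, pp. 541–559, 1995.

[19] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *Journal of the American Statistical Association*, vol. 62, pp. 626–633, 1967.

[20] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Mathematics Doklady*, vol. 6, pp. 286–290, 1965.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[22] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

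[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': dimension-free acceleration of gradient descent on non-convex functions," in *Proceedings of ICML*, 2017.
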